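\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\St}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ZU}{\mathcal{Z}_{\UU}}
\newcommand{\Zhat}{\hat{\mathcal{Z}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{A Short Convergence Proof for Off-Policy Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short convergence proof for Off-PAC, the off-policy actor-critic algorithm of Degris, White and Sutton (2012). Their convergence theorem cannot be proved at its printed strength. We show that it is false, even for the tabular policies to which their errata restricts it, by a six-state problem on which the actor cycles forever. We prove a corrected theorem: if the policy is tabular and the critic can represent its values, then with probability one the actor approaches the stationary points of the constrained problem and the critic tracks the TD solution. The step sizes are as general as in the original, and boundedness of the critic is proved rather than assumed. The proof uses no differential equations, and the only limit theorem it needs is supermartingale convergence.
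\end{abstract}

An off-policy actor-critic method improves one policy using data produced by another. In Off-PAC (Degris, White \& Sutton, 2012), a gradient-TD critic estimates state values and an actor follows an approximate policy gradient. The main guarantee for the algorithm, Theorem~3 of that paper, says that the policy weights approach the zeros of the mean actor update while the critic approaches the corresponding TD solution.

The original argument combines the two-timescale theorem of Borkar (2008), the convergence theorem for TDC (Maei, 2011), and the projected differential equations of Bhatnagar et al.\ (2009). It takes the critic's iterates to be bounded, and it supplies no Lyapunov function for the actor. An errata later restricted the claims to tabular policies.

Subsequent work has mostly changed the algorithm. Imani et al.\ (2018) and Graves et al.\ (2023) derived the exact gradient and showed that Off-PAC can settle on a poor policy. Maei (2018) and Zhang et al.\ (2020) proved convergence for actors that follow an exact gradient. For uncorrected tabular actors, Laroche and Tachet des Combes (2021) analyzed expected updates with exact values, and Zhang et al.\ (2022) analyzed a regularized softmax actor with an action-value critic and polynomial step sizes. The recent two-timescale theorems of Vidyasagar (2026) and Mahadevan et al.\ (2026) do establish boundedness, but they require a globally stable equilibrium of the slow system, which an actor need not have. We know of no complete proof for Off-PAC itself.

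The main contribution of this paper is such a proof, built from two constructions. The first is an explicit norm in which the mean critic update is a contraction, however the policy moves. The second is a copy of the actor from which the sampling noise has been removed. Together they reduce convergence to one telescoping sum.

The second contribution is a set of counterexamples showing why the statement has to be corrected. Besides the restriction in the errata, the limit set must include boundary points, the constraints must not couple different states, and the critic cannot be arbitrary. Earlier examples (Imani et al., 2018; Maei, 2018) show Off-PAC moving toward a bad policy; ours show that it need not converge at all.

\section{Notation and Problem Setting}

We keep the setting of Degris et al.\ (2012). A Markov decision process has discrete states $s\in\St$, finitely many actions, transition probabilities $P(s'|s,a)$, and a termination condition $\gamma:\St\to[0,1]$. The behavior policy $b$ has limiting state distribution $d^b$. The target policy $\pi_u(a|s)>0$ has weights $u\in\Real^N$ and terminates in finite time with probability one. Its value functions are $V^u$ and $Q^u$. The objective and its approximate gradient are
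\[
J(u)=\sum_s d^b(s)V^u(s),\qquad
g(u)=\sum_s d^b(s)\sum_a\nabla\pi_u(a|s)\,Q^u(s,a).
\]
The critic estimates $V^u(s)$ by $v\tr x_s$, where $x_s$ is a feature vector. At time $t$ the algorithm sees a transition $(s_t,a_t,r_t,s'_t)$. We write $x_t=x_{s_t}$, $x'_t=x_{s'_t}$ and $\gamma'_t=\gamma(s'_t)$. The Euclidean norm is $|\cdot|$, and $y_+=\max(y,0)$.

\section{The Off-PAC Algorithm}

This section recalls the algorithm for $\lambda=0$, the case of the original theorem, and records the structure that the proof uses. Let
\[
\rho_t=\frac{\pi_{u_t}(a_t|s_t)}{b(a_t|s_t)},\qquad
\delta_t=r_t+\gamma'_t v_t\tr x'_t-v_t\tr x_t .
\]

\subsection{The Critic: A Damped Oscillator}

The critic is GTD($\lambda$) with $\lambda=0$:\footnote{The pseudocode of Degris et al.\ has $x_t$ in place of $x'_t$ in the correction term. We follow Maei (2011), as does the update matrix in their proof.}
\begin{align*}
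v_{t+1}&=v_t+\alpha_t\rho_t\bigl(\delta_tx_t-\gamma'_t(w_t\tr x_t)x'_t\bigr),\\
w_{t+1}&=w_t+\eta\alpha_t\bigl(\rho_t\delta_t-w_t\tr x_t\bigr)x_t .
\end{align*}
With the policy weights held at $u$, put
\[
C=\E[x_tx_t\tr],\qquad A(u)=\E[\rho_tx_t(x_t-\gamma'_tx'_t)\tr],\qquad
v^*(u)=A(u)^{-1}\E[\rho_tr_tx_t].
\]
The vector $v^*(u)$ is the TD solution. Since $\E[\rho_t\gamma'_tx'_tx_t\tr]=C-A\tr$, the mean increments of $v$ and $w$ are $\alpha_t$ times
\[
-A(v-v^*)-(C-A\tr)w\qquad\text{and}\qquad-\eta A(v-v^*)-\eta Cw .
\]
Change variables to $z=(\eta v-w,\;w)$ and let $z^*(u)=(\eta v^*(u),\,0)$. Writing $\E_t$ for expectation given everything before transition $t$, we obtain
\begin{equation}\label{eq:osc}
\E_tz_{t+1}=z_t+\alpha_tG(u_t)\bigl(z_t-z^*(u_t)\bigr),\qquad
G=\begin{pmatrix}0&\eta A\tr\\-A&-(A+\eta C)\end{pmatrix}.
\end{equation}
This is an oscillator with friction matrix $A+\eta C$. Lim and Lee (2023) use this kind of change of variables, and the associated energy, to analyze TDC for a fixed policy.

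\subsection{The Tabular Policy-gradient Theorem}

A policy is \emph{tabular} if $\St$ is finite, $d^b>0$, and $u$ splits into blocks $u_s$, possibly empty, such that $\pi_u(\cdot|s)$ depends only on $u_s$. The following identity is a special case of the theorem of Imani et al.\ (2018).

\begin{theorem}[Tabular Policy Gradient]\label{thm:pg}
For a differentiable tabular policy there are continuous functions $m_s(u)\ge1$ such that $\nabla_{u_s}J(u)=m_s(u)\,g_s(u)$ for every state $s$.
\end{theorem}
\noindent(Proof in Appendix~\ref{app:pg}.)

In particular, $g$ and $\nabla J$ have the same zeros, as Graves et al.\ (2023) observe. This is the part of the original Theorem~2 that the errata retains.

\subsection{The Actor: A Projected Update}

With a projection $\Gamma$ onto a compact set $\UU$, the actor is
\[
u_{t+1}=\Gamma(u_t+\beta_t\xi_t),\qquad
\xi_t=\delta_t\,\frac{\nabla\pi_{u_t}(a_t|s_t)}{b(a_t|s_t)} .
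\]
Its mean direction $\E_t\xi_t=h(u_t,v_t)$ is affine in $v_t$. Let $\hat g(u)=h(u,v^*(u))$, and define
\[
\Zhat=\{u\in\UU:\hat g(u)=0\},\qquad
\ZU=\{u\in\UU:\Gamma(u+\hat g(u))=u\}.
\]
The original theorem claims convergence to $\Zhat$. For convex $\UU$, the set $\ZU$ consists of $\Zhat$ together with the boundary points at which $\hat g$ is an outward normal.

\section{Convergence Analysis}

We label the basic assumptions as Degris et al.\ do.
\begin{enumerate}[leftmargin=3.2em,itemsep=1pt]
\item[(A1)] Each $\pi_u(a|s)$ is continuously differentiable in $u$. The gradients are bounded on bounded sets, uniformly in $s$ and $a$ (automatic for finite $\St$).
\item[(A2)] $\Gamma$ is a measurable nearest-point map onto the compact set $\UU$, and $u_0\in\UU$.
\item[(A3)] $\inf_{s,a}b(a|s)>0$.
\item[(A4)] Transitions are i.i.d., with $s_t\sim d^b$, $a_t\sim b(\cdot|s_t)$ and $\E r_t^2<\infty$. The initial weights are square integrable and independent of them.
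\item[(P1)] The features are bounded.
\item[(P2)] $C$ is nonsingular, and so is $A(u)$ for each $u\in\UU$.
\item[(S1)] The step sizes are positive and deterministic, with $\sum\alpha_t=\sum\beta_t=\infty$, $\sum(\alpha_t^2+\beta_t^2)<\infty$ and $\beta_t/\alpha_t\to0$.
\item[(S2)] $\eta>0$, and $w\tr(A(u)+\eta C)w>0$ for all $w\ne0$ and $u\in\UU$.
\end{enumerate}

\noindent\textbf{Remark 1:} (S2) restates the original condition $\eta>\max\{0,-\lambda_{\min}(C^{-1}(A+A\tr)/2)\}$. The original (P2) and (S2) omit $\rho_t$ from $A$, on the grounds that it does not change the expectation. It does, and without it the TD solution may not exist (Appendix~\ref{app:ex}).

\medskip
For the actor we need three further assumptions.
\begin{enumerate}[leftmargin=3.2em,itemsep=1pt]
\item[(T1)] The policy is tabular, and $\nabla\pi_u$ is locally Lipschitz.
\item[(T2)] $\UU=\prod_s\UU_s$, with each $\UU_s$ convex.
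\item[(T3)] For each $u\in\UU$, the features can represent $V^u$.
\end{enumerate}

\noindent\textbf{Remark 2:} The tabular restriction is that of the errata, and the original proof takes $\nabla\pi_u$ to be continuously differentiable. Any box satisfies (T2). (T3) is a hypothesis of the original Theorem~2, though not of Theorem~3. Under it, the Bellman equation shows that the weights representing $V^u$ are $v^*(u)$. Then $\hat g=g$, because $\sum_a\nabla\pi_u(a|s)=0$. The original proof uses this identity. By Theorem~\ref{thm:pg}, $\ZU$ is then the set of first-order stationary points of $J$ on $\UU$.

\begin{theorem}[Convergence of Off-PAC]\label{thm:main}
Assume (A1)--(A4), (P1)--(P2) and (S1)--(S2).
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Suppose that the convex hull of $\{A(u):u\in\UU\}$ contains no singular matrix; this is automatic under (T1)--(T2). Then $v_t-v^*(u_t)\to0$ and $w_t\to0$ with probability one.
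\item Under (T1)--(T3), also $\dist(u_t,\ZU)\to0$ with probability one.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch:} The energy of the oscillator \eqref{eq:osc} is a quadratic form that does not depend on the policy. Adding one term, built from a running average of $A(u_t)$, makes it strictly decreasing, and (a) follows. For (b), we follow a sequence $y_t$ that receives the mean actor update and a pull toward $u_t$. Along $y_t$, the objective gains a multiple of $\beta_t$ times the squared speed, less a term due to the critic's error. The same motion adds only a multiple of $\beta_t^2/\alpha_t$ times the squared speed to that error. Since $\beta_t/\alpha_t\to0$, the gain dominates. The complete proof is in Appendix~\ref{app:conv}.

\medskip
The printed conclusion holds, for constraint sets of any shape, on runs that eventually stop using the projection.

\begin{corollary}\label{cor:interior}
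Let $\UU$ be any compact set in the interior of a box on which the hypotheses of Theorem~\ref{thm:main}(b) hold. Almost surely, if $\Gamma$ alters only finitely many updates, then $\dist(u_t,\Zhat)\to0$.
\end{corollary}

\section{Counterexamples}

We first show that $\ZU$ cannot be replaced by $\Zhat$. Take one state with feature $1$ and $\gamma=0$, two actions with rewards $1$ and $0$, and uniform $b$. Let the first action have probability $p(u)=(2+\cos u)/4$, and let $\UU=[-1,5]$, which contains a global maximum of $J=p$. Start from $u_0=5$ and $v_0=0$, with $\alpha_t\le1/2$. Then $v_t$ stays in $[0,1]$. At $u=5$, the direction $\xi_t$ is $2p'(5)(1-v_t)$ or $2p'(5)v_t$, and both are nonnegative. So $u_t=5$ forever, although $\hat g(5)=p'(5)>0$.

Enlarging the limit set is not enough to repair the theorem.

\begin{theorem}[Nonconvergence of Off-PAC]\label{thm:counter}
In each of the following cases there is a finite problem with a Gibbs policy, satisfying (A1)--(A4), (P1)--(P2) and (S1)--(S2), on which $\limsup_t\dist(u_t,\ZU)>0$ with probability at least $1/2$.
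\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The policy is tabular and $\UU$ is a box, but (T3) fails.
\item The critic is tabular and $\UU$ is a box, but states share policy weights.
\item The policy and critic are tabular and $\UU$ is convex, but $\UU$ is not a product.
\end{enumerate}
The problems in (a) and (b) also meet every hypothesis of the original Theorem~3 as printed.
\end{theorem}
\noindent(Proof in Appendix~\ref{app:ex}.)

Case (a) lies within the scope of the errata. Three states form a ring, and raising an action's probability in one state makes the critic undervalue that action in the next. The mechanism is adapted from the spiralling reflected paths of Bernard and El Kharroubi (1991; see Bramson et al., 2010) and the cyclic complementarity problems of Morris (2002). Case (b) reproduces the rotation familiar from matching pennies. Nota and Thomas (2020) showed earlier that a wrongly weighted policy gradient need not be the gradient of any function.

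\section{Discussion}

The proof dispenses with the two-timescale theorem, the eigenvalue analysis of TDC, and projected differential equations. It also needs no condition on the critical values of $J$, such as the weak Sard property used in differential-equation arguments (Davis et al., 2020).

Several of its ingredients are standard. Supermartingale arguments of this kind go back to Robbins and Siegmund (1971), and Vidyasagar (2026) applies them to a sum of slow and fast Lyapunov functions. Adding a cross term to an oscillator's energy is classical. Auxiliary sequences that isolate noise appear in, for example, Nemirovski et al.\ (2009). To our knowledge, the running average in the critic's norm is new here, as is the comparison \eqref{eq:f}, which avoids any regularity condition on $\beta_t/\alpha_t$.

Theorem~\ref{thm:main} is weaker than the printed statement, as any true version must be. Our examples do not show that every detail of its hypotheses is necessary. We leave open whether the Lipschitz condition in (T1), the convexity of the factors in (T2), or the convex-hull condition for non-tabular policies can be removed. Like the original, the theorem covers only $\lambda=0$ and i.i.d.\ transitions.

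\section{Conclusion}

Off-PAC can cycle when either its actor or its critic is approximate. With a tabular actor, convex constraints on each state, and a critic able to represent the values, it converges under the original step-size conditions, and the proof is elementary.

{\small
\subsection*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bernard, A., El Kharroubi, A. (1991). R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\Real^n$. \emph{Stochastics and Stochastics Reports 34}:149--167.

Bhatnagar, S., Sutton, R.~S., Ghavamzadeh, M., Lee, M. (2009). Natural actor-critic algorithms. \emph{Automatica 45}(11):2471--2482.

Borkar, V.~S. (2008). \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press.

Bramson, M., Dai, J.~G., Harrison, J.~M. (2010). Positive recurrence of reflecting Brownian motion in three dimensions. \emph{Annals of Applied Probability 20}(2):753--783.

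Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.~D. (2020). Stochastic subgradient method converges on tame functions. \emph{Foundations of Computational Mathematics 20}. arXiv:1804.07795.

Degris, T., White, M., Sutton, R.~S. (2012). Off-policy actor-critic. \emph{ICML}. With appendix and errata, arXiv:1205.4839.

Graves, E., Imani, E., Kumaraswamy, R., White, M. (2023). Off-policy actor-critic with emphatic weightings. \emph{JMLR 24}. arXiv:2111.08172.

Imani, E., Graves, E., White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. \emph{NeurIPS}. arXiv:1811.09013.

Laroche, R., Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. \emph{NeurIPS}. arXiv:2109.14727.

Lim, H.-D., Lee, D. (2023). Backstepping temporal difference learning. \emph{ICLR}. arXiv:2302.09875.

Maei, H.~R. (2011). \emph{Gradient Temporal-Difference Learning Algorithms}. PhD thesis, University of Alberta.

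Maei, H.~R. (2018). Convergent actor-critic algorithms under off-policy training and function approximation. arXiv:1802.07842.

Mahadevan, V., Chen, C., Liu, S.~D., Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. \emph{ICML}. arXiv:2605.31172.

Morris, W.~D. (2002). Randomized pivot algorithms for P-matrix linear complementarity problems. \emph{Mathematical Programming 92}:285--296.

Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization 19}(4):1574--1609.

Nota, C., Thomas, P.~S. (2020). Is the policy gradient a gradient? \emph{AAMAS}. arXiv:1906.07073.

Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pp.~233--257. Academic Press.

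Vidyasagar, M. (2026). Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481.

Zhang, S., Liu, B., Yao, H., Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. \emph{ICML}. arXiv:1911.04384.

Zhang, S., Tachet des Combes, R., Laroche, R. (2022). Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. \emph{JMLR 23}. arXiv:2111.02997.
\par}

\appendix
\section{Appendix}

\subsection{Policy Gradient Theorem}\label{app:pg}

\begin{proof}[Proof of Theorem~\ref{thm:pg}]
Let $P_u(s,s')=\sum_a\pi_u(a|s)P(s'|s,a)\gamma(s')$, and let $\one_s$ be the unit vector of state $s$. Termination gives $(I-P_u)^{-1}=\sum_{k\ge0}P_u^k\ge I$ entrywise. Differentiating the Bellman equation in a coordinate $j$ of the block $u_s$ gives $(I-P_u)\,\partial_jV^u=\one_s\,g_j(u)/d^b(s)$. So we may take $m_s(u)=(d^b)\tr(I-P_u)^{-1}\one_s/d^b(s)$.
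\end{proof}

\subsection{Convergence Proofs}\label{app:conv}

Below, $c$ and $K$ are positive deterministic constants that may change from line to line, and inequalities are asserted for all $t$ beyond a deterministic time. By (A1)--(A4) and (P1)--(P2), $z^*$ is bounded and Lipschitz on $\UU$, and
\begin{equation}\label{eq:moments}
\E_t|z_{t+1}-z_t|^2\le K\alpha_t^2(1+|z_t|^2),\quad
\E_t|\xi_t|^2\le K(1+|z_t|^2),\quad
|u_{t+1}-u_t|\le2\beta_t|\xi_t| .
\end{equation}
These three bounds hold at every step, so all iterates are square integrable. We may therefore discard finitely many steps and assume $\beta_t\le\alpha_t\le1$. The three lemmas used in the proof follow it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:hull} shows that (T1)--(T2) imply the hypothesis of (a). Lemma~\ref{lem:norm} gives inner-product norms $\|\cdot\|_t$, uniformly equivalent to $|\cdot|$ and with $\|\cdot\|_{t+1}$ known at time $t$, such that
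\begin{equation}\label{eq:contract}
\|(I+\alpha_tG(u_t))e\|_{t+1}\le(1-c\alpha_t)\|e\|_t\quad\text{for all }e .
\end{equation}
Let $y_t$ be any adapted sequence in $\UU$, and put $e_t=z_t-z^*(y_t)$. By \eqref{eq:osc} and \eqref{eq:contract},
\begin{equation}\label{eq:track}
\|\E_te_{t+1}\|_{t+1}\le(1-c\alpha_t)\|e_t\|_t+K\alpha_t|u_t-y_t|+K\,\E_t|y_{t+1}-y_t| .
\end{equation}
We use this once for the critic and once for the actor.

\medskip\noindent\textbf{For part (a)}, take $y_t=u_t$. Then \eqref{eq:moments}, \eqref{eq:track} and $\beta_t/\alpha_t\to0$ give
\begin{equation}\label{eq:meanvar}
\begin{aligned}
\|\E_te_{t+1}\|_{t+1}&\le(1-c\alpha_t)\|e_t\|_t+K\beta_t,\\
\E_t\|e_{t+1}-\E_te_{t+1}\|_{t+1}^2&\le K\alpha_t^2(1+\|e_t\|_t^2).
\end{aligned}
\end{equation}
Fix $\epsilon\in(0,1]$ and let $X_t=(\|e_t\|_t-\epsilon)_+^2$, the squared distance from $e_t$ to the ball of radius $\epsilon$. Bound $X_{t+1}$ by the squared distance from $e_{t+1}$ to the point of the ball nearest $\E_te_{t+1}$. Once $K\beta_t\le c\alpha_t\epsilon$, this yields
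\[
\E_tX_{t+1}\le(1-c\alpha_t)^2X_t+K\alpha_t^2(1+X_t)\le(1-c\alpha_t)X_t+K\alpha_t^2 .
\]
By Lemma~\ref{lem:super}, $X_t\to0$ almost surely and $\sup_t\E X_t<\infty$. Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that $e_t\to0$, which is (a). We have also shown that $\sup_t\E|z_t|^2<\infty$, and hence $\sup_t\E|\xi_t|^2<\infty$.

\medskip\noindent\textbf{For part (b)}, recall that $\hat g=g$. By (T1), $g$ and $\nabla J$ are Lipschitz on $\UU$, and by (T2), $\Gamma$ is nonexpansive. Now take $y_0=u_0$ and
\[
y_{t+1}=\Gamma\bigl(y_t+\beta_t(\E_t\xi_t+\Delta_t)\bigr),\qquad
\Delta_t=u_t-y_t,\qquad \sigma_t=(y_{t+1}-y_t)/\beta_t .
\]

\emph{The copy stays close.} We have $|\Delta_{t+1}|\le|(1-\beta_t)\Delta_t+\beta_t(\xi_t-\E_t\xi_t)|$, so
\[
\E_t|\Delta_{t+1}|^2\le(1-\beta_t)|\Delta_t|^2+\beta_t^2\,\E_t|\xi_t|^2 .
\]
Thus $\E|\Delta_t|^2\le D_t$, where $D_0=0$ and $D_{t+1}=(1-\beta_t)D_t+\beta_t^2\,\E|\xi_t|^2$. Lemma~\ref{lem:super} gives $\Delta_t\to0$ almost surely and $\sum\beta_tD_t<\infty$.

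\emph{Motion raises the objective.} Write $\E_t\xi_t+\Delta_t=g(y_t)+\zeta_t$. Since $h$ is affine in $v$ and $h(u,v^*(u))=g(u)$, we have $|\zeta_t|\le K(\|e_t\|_t+|\Delta_t|)$. The projection acts on each block separately, so the obtuse-angle property of convex projections gives
\[
(g_s(y_t)+\zeta_{t,s})\tr\sigma_{t,s}\ge|\sigma_{t,s}|^2\quad\text{for every }s .
\]
Multiply by $m_s(y_t)\in[1,K]$ and sum over $s$. By Theorem~\ref{thm:pg}, $\nabla J(y_t)\tr\sigma_t\ge|\sigma_t|^2-K|\zeta_t||\sigma_t|$. The Taylor remainder is at most $K\beta_t^2|\sigma_t|^2$, so
\begin{equation}\label{eq:ascent}
J(y_{t+1})-J(y_t)\ge\tfrac12\beta_t|\sigma_t|^2-K\beta_t|\zeta_t|^2 .
\end{equation}

\emph{Motion costs the critic less.} Let $M_t=\E\|e_t\|_t^2$. Since $y_{t+1}$ is known at time $t$, the conditional variance of $e_{t+1}$ is that of $z_{t+1}$. Square \eqref{eq:track}, using convexity with weights $1-c\alpha_t$ and $c\alpha_t$, and add the variance:
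\[
M_{t+1}\le(1-c\alpha_t)M_t+K_1\alpha_tD_t+K\Bigl(\alpha_t^2+\frac{\beta_t^2}{\alpha_t}\E|\sigma_t|^2\Bigr).
\]
The term $\alpha_tD_t$ need not be summable, but we can subtract it away, because $D_{t+1}\ge(1-\beta_t)D_t\ge(1-c\alpha_t/2)D_t$. With $f_t=(M_t-2K_1D_t/c)_+$, we get
\begin{equation}\label{eq:f}
f_{t+1}\le(1-c\alpha_t)f_t+K\Bigl(\alpha_t^2+\frac{\beta_t^2}{\alpha_t}\E|\sigma_t|^2\Bigr).
\end{equation}

\emph{Telescoping.} Let $\Phi_t=f_t-\E J(y_t)$, and note that $\E|\zeta_t|^2\le K(f_t+D_t)$. Since $\beta_t/\alpha_t\to0$, \eqref{eq:ascent} and \eqref{eq:f} give
\[
\Phi_{t+1}-\Phi_t\le-\beta_tf_t-\tfrac14\beta_t\E|\sigma_t|^2+K(\alpha_t^2+\beta_tD_t).
\]
The last term is summable and $\Phi_t$ is bounded below. Hence
\begin{equation}\label{eq:sum}
\sum_t\beta_t(|\sigma_t|^2+|\zeta_t|^2)<\infty
\end{equation}
in expectation, and therefore almost surely.

\emph{The limit set.} The function $R(u)=|\Gamma(u+g(u))-u|$ is Lipschitz on $\UU$ and vanishes exactly on $\ZU$. The vector $g(y_t)+\zeta_t-\sigma_t$ lies in the normal cone to $\UU$ at $y_{t+1}$, so $y_{t+1}=\Gamma(y_{t+1}+g(y_t)+\zeta_t-\sigma_t)$. By nonexpansiveness,
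\[
R(y_t)\le|(1-\beta_t)\sigma_t-\zeta_t|+\beta_t|\sigma_t|\le|\sigma_t|+|\zeta_t| .
\]
With $|R(y_{t+1})-R(y_t)|\le K\beta_t|\sigma_t|$, this also gives
\[
|R(y_{t+1})^2-R(y_t)^2|\le K\beta_t(|\sigma_t|^2+|\zeta_t|^2).
\]
By \eqref{eq:sum}, $R(y_t)^2$ converges and $\sum\beta_tR(y_t)^2<\infty$. The limit is zero because $\sum\beta_t=\infty$. Since $\Delta_t\to0$ and $\UU$ is compact, $\dist(u_t,\ZU)\to0$.
\end{proof}

\begin{lemma}\label{lem:norm}
Under the hypotheses of Theorem~\ref{thm:main}(a), for any sequence $u_t\in\UU$ there are inner-product norms $\|\cdot\|_t$ that are uniformly equivalent to $|\cdot|$ and satisfy \eqref{eq:contract}. The norm $\|\cdot\|_{t+1}$ is determined by $u_0,\dots,u_t$, and the constants do not depend on the sequence.
\end{lemma}
\begin{proof}
Let $\bar A_0=A(u_0)$ and $\bar A_{t+1}=(1-\alpha_t)\bar A_t+\alpha_tA(u_t)$. These matrices lie in a compact set of nonsingular matrices, so they and their inverses are bounded. For $e=(q,w)$ and a constant $k>0$, define
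\[
\|e\|_t^2=k\,(|q|^2+\eta|w|^2)+|p|^2,\qquad p=w+\bar A_tq .
\]
Write $A=A(u_t)$ and $\alpha=\alpha_t$. One step maps $e$ to $e'=(q',w')$, where $q'=q+\alpha\eta A\tr w$ and $w'=w-\alpha Aq-\alpha(A+\eta C)w$. The terms in $Aq$ cancel in both of the following:
\begin{align*}
|q'|^2+\eta|w'|^2&=|q|^2+\eta|w|^2-2\alpha\eta\,w\tr(A+\eta C)w+O(\alpha^2|e|^2),\\
p'=w'+\bar A_{t+1}q'&=(1-\alpha)p+O(\alpha|w|).
\end{align*}
By convexity, $|p'|^2\le(1-\alpha)|p|^2+K\alpha|w|^2$. By (S2) and compactness, we can choose $k$ so that $2k\eta\,w\tr(A+\eta C)w\ge(K+1)|w|^2$ throughout $\UU$. Then
\[
\|e'\|_{t+1}^2\le\|e\|_t^2-\alpha(|p|^2+|w|^2)+O(\alpha^2|e|^2).
\]
Finally, $q=\bar A_t^{-1}(p-w)$, so $|p|^2+|w|^2\ge c\|e\|_t^2$.
\end{proof}

\begin{lemma}[Robbins \& Siegmund, 1971]\label{lem:super}
Let $X_t,Y_t\ge0$ be adapted and integrable, with $\E_tX_{t+1}\le(1-\nu_t)X_t+Y_t$. Suppose the $\nu_t\ge0$ are deterministic, $\sum\nu_t=\infty$ and $\sum\E Y_t<\infty$. Then $\sup_t\E X_t<\infty$, $\sum\nu_t\E X_t<\infty$, and $X_t\to0$ almost surely.
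\end{lemma}
\begin{proof}
The first two claims follow by taking expectations and summing. The supermartingale $X_t-\sum_{j<t}Y_j$ is bounded in $L^1$, so it converges almost surely, and hence so does $X_t$. The limit is zero because $\sum\nu_tX_t<\infty$ almost surely.
\end{proof}

\begin{lemma}\label{lem:hull}
Under (P2) and (T1)--(T2), every convex combination $\sum_j\mu_jA(u^j)$ with $u^j\in\UU$ is nonsingular.
\end{lemma}
\begin{proof}
We can write $A(u)=\sum_sx_sk_s(u_s)\tr$ for vectors $k_s(u_s)$, and $\det\sum_sx_sk_s\tr$ is affine in each $k_s$ separately. Form a random $\tilde u\in\UU$ by drawing its blocks independently, with $\tilde u_s=u^j_s$ with probability $\mu_j$. Then $\det\sum_j\mu_jA(u^j)=\E\det A(\tilde u)$. This is nonzero, because $\det A$ has one sign on the connected set $\UU$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interior}]
For each $n$, restart the algorithm from $(u_n,v_n,w_n)$ with the same transitions, but project onto the box. Theorem~\ref{thm:main} applies to each of these countably many runs. If $\Gamma$ alters no update from time $n$ on, then the original run equals the $n$th. Its limit points are stationary and interior to the box, so they are zeros of $\hat g$.
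\end{proof}

\subsection{Nonconvergence Proofs}\label{app:ex}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We use $\alpha_t=(t+T)^{-2/3}$ and $\beta_t=(t+T)^{-1}$, with $T$ large and $v_0=w_0=0$. Each example will satisfy the hypotheses of Theorem~\ref{thm:main}(a).

We first bound the accumulated noise. For large $T$, \eqref{eq:meanvar} holds from $t=0$ with constants independent of $T$. Since $\beta_t^2/\alpha_t=\alpha_t^2$, it gives $\E\|e_{t+1}\|_{t+1}^2\le(1-c\alpha_t)\E\|e_t\|_t^2+K\alpha_t^2$, where $e_t=z_t-z^*(u_t)$. Hence $\sup_t\E|e_t|^2\le K$ and $\sum\alpha_t\E|e_t|^2\le K$. By Cauchy--Schwarz, $\sum\beta_t\E|e_t|\le KT^{-1/6}$. For a function $\varphi$ with bounded first and second derivatives, put
\begin{align*}
\varepsilon_t&=\varphi(u_t+\beta_t\xi_t)-\varphi(u_t)-\beta_t\nabla\varphi(u_t)\tr\hat g(u_t)\\
&=\beta_t\nabla\varphi(u_t)\tr(\xi_t-\E_t\xi_t)+O(\beta_t|e_t|+\beta_t^2|\xi_t|^2).
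\end{align*}
Doob's $L^2$ inequality gives $\E\sup_n|\sum_{t<n}\varepsilon_t|\le KT^{-1/6}$. So, given finitely many such $\varphi$, we can choose $T$ so that with probability at least $1/2$ they all satisfy
\begin{equation}\label{eq:good}
\Bigl|\sum_{n\le t<m}\varepsilon_t\Bigr|\le1\quad\text{for all }n<m .
\end{equation}
We work on this event.

\medskip\noindent\textbf{For case (a)}, take states $i$ and $i'$, for $i=1,2,3$ modulo $3$, with $\gamma(i)=0$ and $\gamma(i')=1$. In state $i$, action $1$ pays $2$ and leads to $i'$, while action $0$ pays $0$ and leads to a uniformly chosen unprimed state. In state $i'$, both actions pay $-2$ and lead to a uniformly chosen unprimed state.

Let $b(1|i)=1/100$ and $\pi_u(1|i)=p_i=1/(1+e^{-u_i})$, with both policies uniform in the primed states. The behavior chain is irreducible and aperiodic, with $d^b(i)=d=100/303$ and $d^b(i')=d/100$. Let $\UU=[-B,3]^3$, with $B$ chosen below. The objective is constant, so $\UU$ contains a maximum of $J$, as the original (A2) requires.

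The features are $x_i=\one_i$ and $x_{i'}=-10\,\one_{i-1}$ in $\Real^3$. Then
\[
C=2dI,\qquad A(u)=d\Bigl(2I+10\sum_ip_i\one_i\one_{i-1}\tr\Bigr),\qquad
\det A(u)=d^3(8+1000\,p_1p_2p_3).
\]
So (P2), and (S2) with $\eta=5$, hold for every policy, including $b$.

Let $\kappa_i=2-10v^*_{i-1}$ be the critic's estimate of the gain from action $1$ in state $i$. The TD equations are $2v^*_i=p_i\kappa_i+1/5$. Therefore
\begin{equation}\label{eq:ring}
\hat g_i=d\,p_i(1-p_i)\kappa_i,\qquad
\kappa_i=1-5p_{i-1}\kappa_{i-1}=\frac{1-5p_{i-1}+25p_{i-1}p_{i-2}}{1+125\,p_1p_2p_3},
\end{equation}
and in particular $|\kappa_i|\le21$.

Measure the depth of each weight by $\theta_i=\Theta(u_i)$, where $\Theta(y)=d^{-1}\int_y^3(2+2\cosh x)\,dx$. Then $-\Theta'(u_i)=1/(d\,p_i(1-p_i))\ge12$. Put $\ell=\Theta(-10)\ge156$, and choose $B$ so that $L=\Theta(-B)$ equals $200\ell$. Redefine $\Theta$ outside $[-B,3]$ so that it is decreasing with bounded first and second derivatives, and use $\varphi(u)=\Theta(u_i)$ in \eqref{eq:good}. The actor update becomes
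\[
\theta_i(t+1)=\clip_{[0,L]}\bigl(\theta_i(t)-\beta_t\kappa_i(u_t)+\varepsilon_{t,i}\bigr).
\]
Call $\tau=\sum_{n\le t<m}\beta_t$ the duration of $[n,m)$. For $a>0$,
\begin{align}
\kappa_i\ge a\text{ on }[n,m)&\implies\theta_i(m)\le\max\{\theta_i(n)-a\tau,\,0\}+1,\label{eq:r1}\\
\kappa_i\le-a\text{ on }[n,m)&\implies\theta_i(m)\ge\min\{\theta_i(n)+a\tau,\,L\}-1,\label{eq:r2}\\
\kappa_i\le a\text{ on }[n,m)&\implies\theta_i(m)\ge\theta_i(n)-a\tau-1.\label{eq:r3}
\end{align}
To see this, sum the recursion from the last visit to $0$ for \eqref{eq:r1}, from the last visit to $L$ for the other two, or from $n$ if there is no such visit. Two more facts follow from \eqref{eq:ring} and the definition of $\Theta$. If $\theta_i\ge\ell$, then $p_i<10^{-4}$ and so $\kappa_{i+1}\in[0.9,1.1]$. If $\theta_i\le1$, then $p_i\ge0.9$.

Suppose that at some time
\begin{equation}\label{eq:phase}
\theta_2\ge L-1\quad\text{and}\quad\theta_3\le\ell ,
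\end{equation}
as holds initially for $u_0=(3,-B,3)$. Follow the run until $\theta_2\le\ell$ for the first time, and let $\tau$ be the elapsed duration. During this phase:
\begin{itemize}[itemsep=1pt]
\item We have $\kappa_3\ge0.9$. By \eqref{eq:r1}, $\theta_3\le1$ whenever $\tau\ge2\ell$.
\item From then on, $\kappa_1=1-5p_3\kappa_3\le-3$. By \eqref{eq:r2}, $\theta_1\ge\ell$ whenever $\tau\ge3\ell$, and $\theta_1\ge L-1$ whenever $\tau\ge3\ell+L/3$.
\item For $\tau\ge3\ell$ we therefore have $\kappa_2\in[0.9,1.1]$. By \eqref{eq:r1}, the phase ends.
\end{itemize}
Applying \eqref{eq:r3} with $a=21$ and then with $a=1.1$ gives $\theta_2\ge L-63\ell-24-1.1\tau$ up to the end of the phase. The phase thus lasts at least $(L-64\ell-24)/1.1>3\ell+L/3$.

At its end, then, $\theta_1\ge L-1$ and $\theta_2\le\ell$. This is \eqref{eq:phase} with the indices lowered by one, so by symmetry the phases repeat forever. One step changes $\theta_2$ by at most $22$, so the run visits the compact set $\{\theta_1\ge L-1,\ \ell-22\le\theta_2\le\ell\}$ infinitely often. On this set $-B<u_2<3$ and $\hat g_2>0$, so it has positive distance from $\ZU$.

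\medskip\noindent\textbf{For case (b)}, take actions $a=\pm1$, states $0,1,2$ with $\gamma=0$, and states $(i,a)$ for $i=1,2$ with $\gamma=1$. State $0$ leads to a uniform state in $\{0,1,2\}$. In state $i\in\{1,2\}$, action $a$ leads to $(i,a)$. In state $(i,a)$, action $a'$ pays $(-1)^{i+1}aa'$ and leads to $0$. All other rewards are zero.

The behavior policy is uniform, as is the target policy in state $0$. State $i$ picks $a$ with probability proportional to $e^{au_i}$, and the states $(i,\pm1)$ use $u_{3-i}$ in the same way. Let $\UU=[-2,2]^2$, and give the critic one indicator feature per state. Then $A=\operatorname{diag}(d^b)(I-P_u)$. This matrix is nonsingular for every policy, including mixtures, and (S2) holds for large $\eta$.

The contributions of $(i,1)$ and $(i,-1)$ cancel in both $J$ and $g$, leaving $J=0$ and
\[
\hat g(u)=g(u)=d^b(1)\Bigl(\frac{\tanh u_2}{\cosh^2u_1},\;-\frac{\tanh u_1}{\cosh^2u_2}\Bigr).
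\]
This field is orthogonal to the gradient of $H(u)=\cosh2u_1+\cosh2u_2$. Take $\varphi=\psi\circ H$, where $\psi$ is smooth, nondecreasing, equal to the identity below $10$, and constant above $20$. Start at $u_0=(1,0)$, where $4<H<5$. By \eqref{eq:good} and induction, the projection is never used and $3\le H(u_t)\le6$ for all $t$. This compact set lies in the interior of $\UU$ and excludes the origin, the only zero of $\hat g$.

\medskip\noindent\textbf{For case (c)}, take the problem of (b) and give each of the six states other than $0$ its own weight. Let $\UU\subset[-2,2]^6$ require the three copies of each former weight to be equal. The projection averages the copies and then clips. With $\beta_t$ tripled, the iterates are exactly those of (b), and so are the stationary points.
\end{proof}

A variant of case (a) justifies Remark~1. Change the features to $x_{i'}=+10\,\one_{i-1}$. The matrix $A$ computed without $\rho_t$ is $d(2I-\frac1{10}\sum_i\one_i\one_{i-1}\tr)$, which satisfies the printed (P2) and (S2). At $p_1=p_2=p_3=1/5$, however, the TD equations read $2v_i-2v_{i-1}=1/5$. Summing over $i$ shows that they have no solution.

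\end{document}
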